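# A Short Analysis of Second-Order Non-Stationary Online Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** An online learner in a changing environment should predict almost as well as any slowly moving sequence of linear functions. Vaits, Moroshko and Crammer gave guarantees of this kind for two second-order algorithms, LASER and ARCOR. We give a short, self-contained proof of their $O(T^{2/3}V^{1/3})$ regret bound for LASER. It needs no dynamic program and no reduction to a stationary problem. One Cauchy–Schwarz inequality both pays for the drift and keeps the algorithm's matrices small. The proof recovers every constant of the original bound and improves the dependence on the dimension from $d^{2/3}$ to $d^{1/3}$. We also give a short analysis of ARCOR. Its stated bound is false with the printed constant $2$; we prove it with the constant $4$, which is the best possible.

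## I. Introduction

We study online regression with the squared loss. In every round a learner sees an input, guesses a real label, and pays the square of its error. Several second-order algorithms have logarithmic regret against a fixed linear function [4], [5], [6]. When the target moves, the natural competitor is a sequence of such functions.

Vaits, Moroshko and Crammer [1] analyzed two algorithms for this case, LASER and ARCOR, which first appeared in [2] and [3]. Our main subject is their bound for LASER [1, Theorem 8 and Corollary 12]. Its proof finds the best penalized sequence by dynamic programming and expands the change of the optimal value in one round. It then shows by the Woodbury identity that a remainder matrix is negative semidefinite, and uses three more lemmas to control determinants and eigenvalues.

The optimal value is not needed. We fix an arbitrary competing sequence and follow its distance from the learner. Sec. II records how a least-squares update changes this distance. Secs. III and IV define the setting and the algorithms, and Sec. V discusses earlier work. The bounds are in Sec. VI. The whole proof for LASER consists of Lemma 1 and Sec. VI-B.

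The guarantee for ARCOR [1, Theorem 3] cannot be proved as printed. Sec. VI-A gives the correct constant, and the appendix contains the proof and a matching counterexample. All numbering and all remarks about [1] refer to its arXiv version.

We write $\|v\|$ for the Euclidean norm, $\|v\|_A^2=v^\top Av$ for positive definite $A$, and $A\preceq A'$ when $A'-A$ is positive semidefinite.

## II. Stationary Online Learning

In round $t$ the learner receives $x_t\in\mathbb R^d$, predicts $\hat y_t$, and then sees $y_t\in\mathbb R$. Its total loss is $L_T(\mathrm{alg})=\sum_{t=1}^T(y_t-\hat y_t)^2$.

Both algorithms are built on the recursive least-squares step. Given a vector $w$, a positive definite matrix $B$ and an example $(x,y)$, it computes

$$
D=B+xx^\top,\qquad h=x^\top D^{-1}x,\qquad \xi=y-x^\top w,\qquad w^+=w+\xi D^{-1}x. \tag{1}
$$

Since $DB^{-1}x=(1+x^\top B^{-1}x)\,x$, we have

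$$
D^{-1}x=\frac{B^{-1}x}{1+x^\top B^{-1}x},\qquad 1-h=\frac1{1+x^\top B^{-1}x}. \tag{2}
$$

In particular $0\le h<1$. The following identity is standard.

**Lemma 1.** *For every $u\in\mathbb R^d$,*

$$
(1-h)\xi^2=(y-x^\top u)^2+\|u-w\|_B^2-\|u-w^+\|_D^2 .
$$

*Proof.* Put $v=u-w$, so that $y-x^\top u=\xi-x^\top v$. Then

$$
\|v-\xi D^{-1}x\|_D^2=\|v\|_B^2+(x^\top v)^2-2\xi\,x^\top v+h\xi^2
=\|v\|_B^2+(\xi-x^\top v)^2-(1-h)\xi^2 .\qquad\blacksquare
$$

## III. Non-Stationary Online Learning

The competitor is now a sequence $u_1,\dots,u_T\in\mathbb R^d$. Its loss and its squared drift are

$$
L_T(\{u_t\})=\sum_{t=1}^T(y_t-x_t^\top u_t)^2,\qquad V=\sum_{t=1}^{T-1}\|u_{t+1}-u_t\|^2 .
$$

The drift is denoted $V^{(2)}$ in [1]. The regret is $L_T(\mathrm{alg})-L_T(\{u_t\})$. No statistical assumption is made on the examples.

## IV. Algorithms for Non-Stationary Regression

If step (1) is simply repeated, the matrix only grows and the learner stops adapting. The two algorithms prevent this in different ways. In both, $w_0=0$ and $\xi_t=y_t-x_t^\top w_{t-1}$.

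### A. ARCOR

The parameters are $r,R_B>0$ and positive thresholds $1>\Lambda_1\ge\Lambda_2\ge\cdots$. Initially $\Sigma_0=I$ and a counter $i$ equals $1$. In round $t$ the algorithm does the following.

1. It predicts $\hat y_t=x_t^\top w_{t-1}$.
2. It applies (1) with $w=w_{t-1}$ and $B=r\Sigma_{t-1}^{-1}$, and names the results $w^+=\tilde w_t$ and $D=r\tilde\Sigma_t^{-1}$.
3. If $\tilde\Sigma_t\succeq\Lambda_iI$, it sets $\Sigma_t=\tilde\Sigma_t$. Otherwise it *resets*: $\Sigma_t=I$, and $i$ increases by one.
4. It takes $w_t$ to be the projection of $\tilde w_t$ onto the ball $\{\|w\|\le R_B\}$ in the norm $\|\cdot\|_{\Sigma_t^{-1}}$.

### B. LASER

The parameters are $0<b<c$. Starting from $B_1=bI$, round $t$ computes

$$
\begin{aligned}
&D_t=B_t+x_tx_t^\top,\qquad h_t=x_t^\top D_t^{-1}x_t,\qquad \hat y_t=(1-h_t)\,x_t^\top w_{t-1},\\
&w_t=w_{t-1}+\xi_tD_t^{-1}x_t,\qquad B_{t+1}^{-1}=D_t^{-1}+c^{-1}I .
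\end{aligned} \tag{3}
$$

### C. Discussion

By (2), these are exactly the algorithms of [1, Table II]. For LASER the translation is $\Sigma_t=D_t^{-1}$ and $\Sigma_{t-1}+c^{-1}I=B_t^{-1}$. The initial value $\Sigma_0=\frac{c-b}{bc}I$ used there gives $B_1=bI$. LASER was derived from a last-step min-max problem, but our analysis uses only the recursion (3).

## V. Related Work

The closest proofs are those of [1] and [2], which follow the route described in the introduction.

A second route treats the whole competing sequence as one fixed vector in a larger space. Busuttil and Kalnishkan [12] did this for the Aggregating Algorithm, and Jacobsen et al. [13] give a general kernel reduction. To reach the LASER bound this way, one needs the stationary regret theorem, an identification of the lifted predictor with (3), and an estimate of a $T\times T$ determinant. The proof below has none of these steps. Its loss bound is a proof of the stationary theorem with one inequality added.

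Our tools are classical. Lemma 1 is implicit in Azoury and Warmuth [5], and its summed form is studied by Zhdanov and Kalnishkan [7]. It also appears as [1, Lemma 13], where it is used only for ARCOR. Following the distance to a moving competitor is the method of Herbster and Warmuth [8]. Lemma 4 is one half of the variational formula for the parallel sum of Anderson and Duffin [9]. Bounding $h_t$ by log-determinants is standard [6], and (7) below is a variant of the step in [1, Lemma 9].

Apart from its shrunken prediction, (3) is the Kalman filter for a random walk. The deterministic least-squares interpretation of that filter is well known [10], and Yasini and Pelckmans [11] prove worst-case tracking bounds for it. Our contribution is the short route from these tools to the full LASER bound. In particular, a second use of Lemma 4 replaces the eigenvalue analysis and gives the better dependence on $d$.

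Koolen et al. [14] find the minimax strategy for a related problem with squared drift and no inputs. Discounted forecasters are analyzed in [15], [16]; those results concern a different algorithm and a different measure of drift.

## VI. Regret Bounds

Each analysis sums Lemma 1 over the rounds and pays for replacing $u_t$ by $u_{t+1}$. The two subsections are independent.

### A. Analysis of the ARCOR algorithm

Let $i(t)$ be the value of the counter at the start of round $t$, and let $n=i(T)$. The rounds with $i(t)=i$ form the $i$th segment. As in the proof of [1, Corollary 4], the matrix $\Sigma^i$ collects all inputs of that segment:

$$
(\Sigma^i)^{-1}=I+\frac1r\sum_{t:\,i(t)=i}x_tx_t^\top .
$$

**Theorem 2.** *Suppose that $\|x_t\|\le1$, $|y_t|\le Y$ and $\|u_t\|\le R_B$ for all $t$. Then, with $\kappa=4$,*

$$
\begin{aligned}
L_T(\mathrm{ARCOR})\le{}&L_T(\{u_t\})+\kappa R_Br\sum_{t=2}^T\frac{\|u_t-u_{t-1}\|}{\Lambda_{i(t)}}+r\,u_T^\top\Sigma_T^{-1}u_T\\
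&+2(R_B^2+Y^2)\sum_{i=1}^n\ln\det\big((\Sigma^i)^{-1}\big).
\end{aligned} \tag{4}
$$

Theorem 3 of [1] asserts (4) with $\kappa=2$. Its proof uses $\Sigma_t\preceq\Sigma_{t-1}$ (in Lemma 14 there), which can fail when a reset occurs. No other argument can recover that constant.

**Proposition 3.** *For every $\kappa<4$, inequality (4) fails on some instance with $d=1$.*

Both proofs are in the appendix. The correction at most doubles the regret bound, so it does not change its order.

### B. Analysis of the LASER algorithm

There are three steps. Lemma 4 describes the passage from $D_t$ to $B_{t+1}$. Theorem 5 uses it to bound the loss in terms of $\sum_th_t$. Lemma 6 uses it again to bound that sum.

**Lemma 4.** *For all $v,z\in\mathbb R^d$,*

$$
\|v+z\|_{B_{t+1}}^2\le\|v\|_{D_t}^2+c\|z\|^2 .
$$

*Proof.* Take an orthonormal basis in which $D_t$ is diagonal, with entries $\lambda_j$. Then $B_{t+1}$ is diagonal with entries $(\lambda_j^{-1}+c^{-1})^{-1}$. In each coordinate, Cauchy–Schwarz gives $(v_j+z_j)^2\le(\lambda_j^{-1}+c^{-1})(\lambda_jv_j^2+cz_j^2)$. $\blacksquare$

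The next statement is [1, Theorem 8].

**Theorem 5.** *Suppose that $|y_t|\le Y$ for all $t$. Then for every $u_1,\dots,u_T$,*

$$
L_T(\mathrm{LASER})\le L_T(\{u_t\})+b\|u_1\|^2+cV+Y^2\sum_{t=1}^Th_t .
$$

*Proof.* Put $u_{T+1}=u_T$ and $\Phi_t=\|u_t-w_{t-1}\|_{B_t}^2$. The error of the algorithm is a convex combination, $y_t-\hat y_t=h_ty_t+(1-h_t)\xi_t$. We apply convexity of the square, then Lemma 1, then Lemma 4 with $v=u_t-w_t$ and $z=u_{t+1}-u_t$:

$$
\begin{aligned}
(y_t-\hat y_t)^2&\le h_tY^2+(1-h_t)\xi_t^2\\
&=h_tY^2+(y_t-x_t^\top u_t)^2+\Phi_t-\|u_t-w_t\|_{D_t}^2\\
&\le h_tY^2+(y_t-x_t^\top u_t)^2+\Phi_t-\Phi_{t+1}+c\|u_{t+1}-u_t\|^2 .
\end{aligned} \tag{5}
$$

Sum over $t$, and use $\Phi_1=b\|u_1\|^2$ and $\Phi_{T+1}\ge0$. $\blacksquare$

**Lemma 6.** *Suppose that $\|x_t\|\le X$ for all $t$, and let $\rho=\max\{b/c,\;X/\sqrt{cd}\}$. Then*

$$
\sum_{t=1}^Th_t\le\ln\det(D_T/b)+\rho dT .
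$$

*Proof.* We first show by induction that $\operatorname{Tr}B_t\le\rho cd$. This holds for $B_1=bI$. Apply Lemma 4 with $z=\rho v$, and sum over $v$ in an orthonormal basis. Since $X^2\le\rho^2cd$, we get

$$
(1+\rho)^2\operatorname{Tr}B_{t+1}\le\operatorname{Tr}B_t+X^2+\rho^2cd\le(1+2\rho)\,\rho cd, \tag{6}
$$

which completes the induction.

By (3), $B_tB_{t+1}^{-1}=I-x_tx_t^\top D_t^{-1}+B_t/c$. This is a product of two positive definite matrices, so its eigenvalues are positive. Applying $\ln\lambda\le\lambda-1$ to each of them gives

$$
\ln\det B_t-\ln\det B_{t+1}\le\operatorname{Tr}\big(B_tB_{t+1}^{-1}-I\big)=-h_t+\frac{\operatorname{Tr}B_t}{c}\le-h_t+\rho d. \tag{7}
$$

Sum over $t$, and use $B_1=bI$ and $B_{T+1}\preceq D_T$. $\blacksquare$

Substituting Lemma 6 into Theorem 5 gives the main result.

**Corollary 7.** *Suppose that $\|x_t\|\le X$ and $|y_t|\le Y$ for all $t$. For any $u_1,\dots,u_T$, let*

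$$
G=L_T(\{u_t\})+b\|u_1\|^2+Y^2\ln\det(D_T/b).
$$

*Then*

$$
L_T(\mathrm{LASER})\le G+cV+\frac{Y^2T}{c}\max\big\{bd,\;X\sqrt{cd}\big\}. \tag{8}
$$

We now check that (8) contains both parts of [1, Corollary 12] and the high-drift bound stated after it. Each of those bounds has an extra nonnegative term, $Y^2db/(c-b)$, which we do not need.

*The general bound.* This follows from

$$
\max\big\{bd,\,X\sqrt{cd}\big\}\le d\max\Big\{b+X^2,\ \tfrac12\big(3X^2+\sqrt{X^4+4X^2c}\big)\Big\}.
$$

For the tuned bounds let $X,Y,V>0$. As in [1], put $M=\max\{3X^2,\,b+X^2\}$ and $\mu=M^2/(8X^2)$. Since $b\le M=X\sqrt{8\mu}$, the maximum in (8) is at most $dX\sqrt{8\max\{\mu,c\}}$.

*Low drift.* Let $c=(\sqrt2\,TY^2dX/V)^{2/3}$. (The exponent is misplaced in the statement in [1]; this is the value used in its proof and in [2].) The hypothesis $V\le\sqrt2\,TY^2dX/\mu^{3/2}$ says that $\mu\le c$. The last term of (8) is then at most $TY^2dX\sqrt{8/c}=2cV$, so

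$$
L_T(\mathrm{LASER})\le G+3\big(\sqrt2\,Y^2dX\big)^{2/3}\,T^{2/3}V^{1/3}. \tag{9}
$$

*High drift.* Let $c=\sqrt{Y^2dMT/V}$. The hypothesis $V\ge TY^2dM/\mu^2$ says that $c\le\mu$. The last term of (8) is then at most $Y^2TdM/c=cV$, so

$$
L_T(\mathrm{LASER})\le G+2\sqrt{Y^2dTMV}.
$$

Two remarks follow. First, (8) allows a better tuning than (9). With $c=(TY^2X\sqrt d/V)^{2/3}$ and any admissible $b\le X\sqrt{c/d}$, it reads

$$
L_T(\mathrm{LASER})\le G+2\,(Y^2X)^{2/3}\,d^{1/3}\,T^{2/3}V^{1/3}.
$$

Second, the determinant term in $G$ is at most logarithmic in $T$. Indeed $B_{t+1}\preceq D_t$ gives $\operatorname{Tr}D_T\le bd+TX^2$. By the inequality of arithmetic and geometric means, $\ln\det(D_T/b)\le d\ln\big(1+TX^2/(bd)\big)$. Taking $V=0$ and $c\to\infty$ in (8) therefore recovers the stationary bound of [4], [5], [6].

## VII. Summary and Conclusions

The regret bound of LASER follows directly from its recursion. Convexity handles the shrunken prediction, and one expanded square handles the update. Lemma 4 controls both the drift of the competitor and the trace of the matrix. Working with the trace instead of the largest eigenvalue shortens the proof and improves the dependence on the dimension. The same expanded square gives the bound for ARCOR with its optimal drift constant. As in [1], the tuned bounds require advance knowledge of the amount of drift.

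## Appendix

### A. Proof of Theorem 2

Let $A_t=\Sigma_t^{-1}$ and $\tilde A_t=\tilde\Sigma_t^{-1}$, and let $h_t$ be the value of $h$ in round $t$ of ARCOR. The reset rule ensures that $I\preceq A_t\preceq\tilde A_t$ and $A_{t-1}\preceq\Lambda_{i(t)}^{-1}I$. Define

$$
F_t(u)=\|u-w_t\|_{A_t}^2-\|u\|^2 .
$$

Projection onto a closed convex set does not increase the distance to any of its points. Hence $\|u_t-w_t\|_{A_t}\le\|u_t-\tilde w_t\|_{A_t}\le\|u_t-\tilde w_t\|_{\tilde A_t}$, and Lemma 1 gives

$$
\xi_t^2\le(y_t-x_t^\top u_t)^2+rF_{t-1}(u_t)-rF_t(u_t)+h_t\xi_t^2 .
$$

Summing over $t$ and using $F_0=0$, we obtain

$$
L_T(\mathrm{ARCOR})\le L_T(\{u_t\})+r\sum_{t=2}^T\big[F_{t-1}(u_t)-F_{t-1}(u_{t-1})\big]-rF_T(u_T)+\sum_{t=1}^Th_t\xi_t^2 .
$$

The last three terms are bounded by the corresponding terms of (4).

- The gradient of $F_{t-1}$ is $2(A_{t-1}-I)u-2A_{t-1}w_{t-1}$. On the ball of radius $R_B$ its norm is at most $4R_B/\Lambda_{i(t)}$.
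- We have $-F_T(u_T)\le\|u_T\|^2\le u_T^\top A_Tu_T$.
- We have $\xi_t^2\le2(R_B^2+Y^2)$. In step (1), $\det(BD^{-1})=\det(I-xx^\top D^{-1})=1-h$. Thus $h_t\le-\ln(1-h_t)=\ln\det\tilde A_t-\ln\det A_{t-1}$. Over the $i$th segment this telescopes to $\ln\det\big((\Sigma^i)^{-1}\big)$. $\blacksquare$

### B. Proof of Proposition 3

Fix positive integers $k,N$ and a number $0<\delta\le1$, and let $T=(k+1)N$. Take $d=r=R_B=1$, $x_t=1$ for all $t$, and $\Lambda_i=1/T$ for all $i$. Set

$$
(y_t,u_t)=\begin{cases}(-1,\ 1-\delta), & t\le kN,\\ (2k+1,\ 1), & t>kN.\end{cases}
$$

Then $Y=2k+1$ and $\tilde\Sigma_t=1/(t+1)$. The only reset is in round $T$, so $n=1$ and $\Sigma_T=1$.

The running mean of the labels is nondecreasing and goes from $-1$ to $1$. By induction, $\tilde w_t=(y_1+\dots+y_t)/(t+1)$ lies in $(-1,1)$, and the projection never acts. In particular $w_T=T/(T+1)$. Summing Lemma 1 with the fixed point $u=1$ gives

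$$
L_T(\mathrm{ARCOR})\ge\sum_t(1-h_t)\xi_t^2=\sum_t(y_t-1)^2+1-\frac1{T+1}\ge\sum_t(y_t-1)^2 .
$$

The regret against $\{u_t\}$ is therefore at least $kN\big(4-(2-\delta)^2\big)=kN\delta(4-\delta)$. So (4) would imply

$$
kN\delta(4-\delta)\le\kappa(k+1)N\delta+1+2(1+Y^2)\ln(T+1).
$$

Dividing by $N$ and letting $N\to\infty$ gives $\kappa\ge(4-\delta)k/(k+1)$. The choice $k=3$, $\delta=1$ already excludes $\kappa=2$. Large $k$ and small $\delta$ exclude every $\kappa<4$. $\blacksquare$
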